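# Multi-round Master-Worker Computing with Anonymous Answers: the Optimal Exponent against Colluding and Malicious Workers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A master assigns tasks to $n$ workers for $T$ rounds. After each round everybody learns how many answers were wrong, but nobody learns whose. At least $h$ workers follow the mechanism, and the others may collude and behave arbitrarily. The master acts on public information only. It may expel workers, but should expel a compliant one only with a small fixed probability. How many rounds with a wrong answer must it tolerate?

For fixed $n$ and $1\le h<n$, when workers can exchange public and private messages, we show that the answer is $\Theta(T^{1-1/r})$, where
$$r=\max\{\lfloor n/h\rfloor,\ \lfloor n/(h+1)\rfloor+1\}.$$
If compliant workers also err involuntarily in up to $F<T$ adversarially chosen rounds, it is $\Theta(T^{1-1/r}(F+1)^{1/r})$. Without such errors, the optimal rate is attained up to a polylogarithmic factor even when the counts are the only communication. In the error-free infinitely repeated game with limit-of-means payoffs, this gives an equilibrium that withstands every coalition of $n-h$ workers.

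## I. Introduction

*Motivation and prior work.* A master that outsources computation to untrusted workers wants to stop paying those who cheat without harming those who do not. Fernández Anta, Georgiou, Mosteiro and Pareja [1] proposed to use the long-term nature of the interaction for this purpose. Their master publishes the multiplicity of each answer. The workers deduce the number of cheaters, apply a statistical test to these counts, and all switch to a punishment strategy when the test fails.

Such a test shows that somebody deviated, but not who. The punishment therefore falls on everybody, and malicious workers can set it off on purpose. Handling malicious workers and handling collusion are the two problems left open in the conclusions of [1]. Both lead to the same question: can anonymous counts expose a member of an arbitrary coalition, and how much cheating takes place before they do?

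We study this question in a model where nobody, including the master, can attribute an answer, and where the only sanction is expulsion.

*Our approach.* Compliant workers cheat on purpose in a few secret rounds, which we call *drills*. Notice of a drill travels along a chain of workers that still trust each other, and stops at a random point. If too many wrong answers accumulate, the notices are published and compared with the counts. The comparison always exposes a worker, or a pair of neighbors of which one has deviated. Such a pair stops trusting each other.

A large coalition can split the workers into groups that no longer communicate. It can then add one wrong answer per round, and it risks exposure only when $r-1$ groups happen to drill at once. With drills at rate $\eta$, this takes about $\eta^{-(r-1)}$ rounds, while the drills spoil about $\eta T$ rounds. Balancing the two gives $T^{1-1/r}$. We prove that this balance can be achieved and cannot be improved.

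*Contribution.* Call a round *spoiled* if it contains a wrong answer.

- With messages, we give a mechanism under which at most $n^{O(r)}T^{1-1/r}(1+F+\ln(1/\varepsilon))^{1/r}$ rounds are spoiled, whatever the workers do. If at least $h$ workers comply, the probability that any of them is expelled is at most $\varepsilon$ (Section III).
- When $F=0$, messages can be carried by the counts themselves, at a polylogarithmic cost for fixed $n$. This yields the equilibrium of the infinitely repeated game (Section IV).
- For $\varepsilon\le 1/(32r)$, we prove a lower bound for all mechanisms in the model. It matches the first bound up to a constant factor for fixed $n$ and $\varepsilon$ (Section V).
- Suppose that, as in [1], workers send no messages and their cheating probabilities depend only on the public history. Then, for fixed $n$ and small $\varepsilon$, the cost is $\Omega(T^{1-1/(n-h+1)})$ (Section V).

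The optimal exponent is thus $1/2$ for $h\ge n/2$, it is $2/3$ for $n/3\le h\le n/2-1$, and it is $1-1/n$ for $h=1$. For 81 workers with 41 deviators, a case simulated in [1], it is $1/2$, whereas public probabilities force at least $41/42$.

*Other related work.* Alon et al. [2] identify a single deviator when individual actions are observed, and Capitaine et al. [3] build test-based equilibria under the same monitoring. With aggregate signals, randomization is used to tell unilateral deviations apart by Legros and Matthews [4] and by Fudenberg, Levine and Maskin [5]. The closest adversarial result that we know is by Sangwan et al. [6]. They characterize when a receiver can either decode or name the deviator among two senders, with the binary adder channel as an example. Their measure is the communication rate, whereas ours is the total cheating among $n$ workers.

Several of our ingredients are borrowed. Drills resemble Chaum's trap rounds [7] and Rahman's secret instructions [8]. Comparing neighbors in a chain is the tracing argument of Boneh and Shaw [9]. The schemes in [8] and [9] rely on a trusted party with secrets, which we do not have. Random stopping is in the spirit of Rubinstein's electronic mail game [10], and trust graphs come from dispute control [11] and Byzantine broadcast [12]. Our key exchange adapts that of Alpern and Schneider [13]. Roots of generating polynomials are also used to single out anonymous players by Liu [14], in a study of equilibrium computation. The lower bound is an indistinguishability argument in the tradition of [15].

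## II. Model

*The master-workers framework.* There is a set $W$ of $n\ge2$ workers, all initially *active*, and there are $T\ge 2$ rounds. In each round the active workers simultaneously choose whether to compute their task or to cheat. The *count* $S$ of wrong answers is then announced, and nothing else about the choices is revealed. The round is *spoiled* if $S>0$. Up to a factor $n$, the number of spoiled rounds is the number of wrong answers that the master pays for.

Between rounds the master may expel workers. It keeps no secrets: its decisions depend only on the public history, which may include public coin tosses. We consider two scenarios.

- *With messages:* between rounds there are finitely many synchronous communication steps. In each, workers may post finite messages publicly under their own names and send private messages to each other.
- *Counts only:* there are no messages.

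A fixed but unknown set $H$ of workers is *compliant*, that is, follows the mechanism. The others are *deviators*, controlled by one computationally unbounded adversary. The adversary sees everything except the coins and individual choices of compliant workers and the private messages between them. It may speak last in every communication step.

To model hardware errors, the adversary also has a budget of $F<T$ *faults*. In at most $F$ rounds, after seeing the number of cheaters, it may raise the count to any value up to the number of active workers.

A mechanism is *$(h,\varepsilon)$-fair* if, whenever $|H|\ge h$ and for every adversary, the probability that some compliant worker is expelled is at most $\varepsilon$. Throughout, $1\le h<n$, $0<\varepsilon\le1/2$, and
$$r=\max\{\lfloor n/h\rfloor,\ \lfloor n/(h+1)\rfloor+1\}.$$
Note that $2\le r\le\lceil n/h\rceil$.

*The repeated game framework.* When discussing incentives we take infinitely many rounds and allow the master to readmit workers. In each round an active worker receives $\mathit{WB}$, and it pays $\mathit{WC}$ if it computes, where $\mathit{WB}>\mathit{WC}>0$. An expelled worker gets $0$. As in [1], payoff streams are evaluated by the limit of means.

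We use three standard inequalities. The first is Azuma's: a sum of $R$ martingale differences bounded by $c$ has absolute value above $x$ with probability at most $2e^{-x^2/(2Rc^2)}$. The second is Ville's: a nonnegative supermartingale that starts at $1$ ever reaches $x$ with probability at most $1/x$. The third is that a binomial variable $X$ satisfies $\Pr(X\ge x)\le2^{-x}$ for $x\ge6\,\mathbb EX$ [16].

## III. With Messages (secret drills)

The mechanism uses the parameters
$$\Lambda=2n,\qquad b=5\Lambda\ln(16n^5/\varepsilon)+3F,\qquad \beta=3\Lambda b,$$
$$\eta=10(36\Lambda)^r(\beta/T)^{1/r},\qquad \eta_j=\eta/(36\Lambda)^{j-1},\qquad K=\lfloor7\Lambda\eta T\rfloor+1 .$$
If $\Lambda\eta>1$, then $T<K$, and it suffices to tell everybody to compute and to expel nobody. We therefore assume $\Lambda\eta\le1$, which implies $\beta\le T$.

The master maintains a public *trust graph* on the active workers, initially complete. To *blame* $(u,v)$ means to delete the edge $uv$ if $u\ne v$, and to expel $u$ if $u=v$. After a blame, every connected component with fewer than $h$ workers is expelled. A blame is *just* if $u$ or $v$ is a deviator.

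The computation is divided into epochs. At the start of an epoch, let $C_1,\dots,C_k$ be the components, with sizes $m_1\ge\dots\ge m_k\ge h$. Let $M_j=m_1+\dots+m_j$ and $M_0=0$. Put $q=k-1$ if $m_k=h$, and $q=k$ otherwise. In the first case $k\le\lfloor n/h\rfloor$, and in the second $k\le\lfloor n/(h+1)\rfloor$. Hence
$$q\le r-1. \tag{1}$$

Only $C_1,\dots,C_q$ hold drills. For each of them, fix a sequence $w_1,\dots,w_\Lambda$ that visits all its workers and in which consecutive entries are equal or adjacent. A padded traversal of a spanning tree will do. Put $w_0=w_1$. We omit the component index from this notation.

**Algorithm 1** (workers, one epoch).

1. In each $C_j$ with $j\le q$, worker $w_1$ draws a list $L_1\subseteq L_0=\{1,\dots,T\}$. Each element is included independently with probability $\Lambda\eta_j/(1+\Lambda\eta_j)$.
2. For $d=1,\dots,\Lambda-1$, worker $w_d$ keeps each element of $L_d$ independently with probability $(\Lambda-d)/(\Lambda-d+1)$. It sends the result $L_{d+1}$ privately to $w_{d+1}$. For $1\le d\le\Lambda$, we say that $w_d$ *holds* $L_d$.
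3. In the $\tau$-th round of the epoch, a worker cheats exactly when $\tau$ belongs to a list that it holds. This continues until $K$ rounds of the epoch are spoiled or the computation ends.
4. Each worker posts the lists that it held and sent.

A missing or malformed list is read as empty.

Suppose that the posts of $C_j$ describe a single chain $L_0\supseteq L_1\supseteq\dots\supseteq L_\Lambda$. The *depth* of round $\tau$ is the largest $d$ with $\tau\in L_d$. The *residual* of a round of depth $d$ is its count minus $|\{w_1,\dots,w_d\}|$. It is the number of wrong answers that the drill does not explain.

Let $A_d(y)$ be the number of rounds of the epoch with depth $d$ and residual greater than $y$. Put $\hat A_0=\eta_jA_0$, and $\hat A_d=A_d$ for $d\ge1$. For integers $0\le d<\Lambda$ and $-n\le y<n$, *test $(j,d,y)$* requires
$$\hat A_{d+1}(y)\le(1+1/\Lambda)\hat A_d(y)+b\quad\text{and}\quad \hat A_d(y)\le(1+1/\Lambda)\hat A_{d+1}(y)+b .$$

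**Algorithm 2** (master, once $K$ rounds of the epoch are spoiled). Apply the first applicable rule once, and start a new epoch.

1. If, according to its own post, $w_d$ sent a list that is not contained in the one it held, blame $(w_d,w_d)$. If $w_d$ and $w_{d+1}$ post different versions of $L_{d+1}$, blame $(w_d,w_{d+1})$.
2. If more than $F$ rounds of the epoch had $S>M_q$, expel all of $C_k$.
3. If some test $(j,d,y)$ fails, blame $(w_d,w_{d+1})$ in $C_j$.

We first show that compliant neighbors cannot be framed.

**Lemma 1.** *Fix the history before an epoch and a test $(j,d,y)$ for which $w_d$ and $w_{d+1}$ are compliant. The probability that Rule 1 does not apply and this test fails is at most $\varepsilon/(8n^5)$.*

*Proof.* Let $v=w_{d+1}$. Let $L_d,L_{d+1},L_{d+2}$ be the lists as the two compliant workers know them, with $L_{\Lambda+1}=\emptyset$. For $\tau\in I=L_d\setminus L_{d+2}$, let $\xi_\tau$ indicate that $\tau\in L_{d+1}$.

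Condition on $L_d$, on $L_{d+2}$, and on all coins other than those used to form $L_{d+1}$ and $L_{d+2}$. The $\xi_\tau$ are then independent, with common odds $\omega=\Pr(\xi_\tau=1)/\Pr(\xi_\tau=0)$. For $d\ge1$, an element of $L_d$ stops at position $d$, and also at position $d+1$, with probability $1/(\Lambda-d+1)$. Hence $\omega=1$. For $d=0$ the two probabilities are $1/(1+\Lambda\eta_j)$ and $\eta_j/(1+\Lambda\eta_j)$, so $\omega=\eta_j$.

Until the lists are posted, $\xi_\tau$ enters the execution only through the choice of $v$ in round $\tau$. Let $Z_\tau$ be the number of cheaters other than $v$ in that round, minus $|\{w_1,\dots,w_d\}\setminus\{v\}|$. Both $Z_\tau$ and whether round $\tau$ is played are determined by the $\xi_{\tau'}$ with $\tau'<\tau$. For $c\in\{0,1\}$, let $X_c$ count the rounds $\tau\in I$ played so far with $Z_\tau>y$ and $\xi_\tau=c$.

Put $\gamma=1/\Lambda$ and $s=\gamma/5$. We have $\omega\le1$, and $e^x\le1+x+x^2$ for $x\le1$. So each of
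$$\omega e^{s}+e^{-s(1+\gamma)\omega}\qquad\text{and}\qquad e^{s\omega}+\omega e^{-s(1+\gamma)}$$
is at most $1+\omega+\omega s(5s-\gamma)=1+\omega$. It follows that
$$e^{s(X_1-(1+\gamma)\omega X_0)}\qquad\text{and}\qquad e^{s(\omega X_0-(1+\gamma)X_1)} \tag{2}$$
are supermartingales that start at $1$.

If Rule 1 does not apply, the posted lists form a chain that includes all the true lists of $v$. Thus $v$ cheats in a round exactly when it occupies a position not exceeding that round's depth. The rounds of depth $d$ and $d+1$ are those in $I$ with $\xi_\tau=0$ and $\xi_\tau=1$, respectively. In both cases the residual equals $Z_\tau$, unless the round has a fault. Hence
$$|A_d(y)-X_0|\le F\qquad\text{and}\qquad|A_{d+1}(y)-X_1|\le F.$$
A failed test therefore forces one of the processes in (2) above $e^{s(b-3F)}=16n^5/\varepsilon$. Ville's inequality gives the claim. ∎

The next lemma is deterministic. It holds even if all the lists were invented after the counts were seen.

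**Lemma 2.** *If $K$ rounds of an epoch are spoiled, then some rule of Algorithm 2 applies.*

*Proof.* Suppose that no rule applies. Chaining at most $\Lambda$ tests, and using $(1+1/\Lambda)^\Lambda<3$, we get in each drilling component
$$\hat A_d(y)\le3\hat A_{d'}(y)+\beta\qquad\text{for all }d,d'\text{ and }-n\le y<n. \tag{3}$$
Put $M_{-1}=-n$, and let $U_j$ be the number of rounds of the epoch with $S>M_j$. Then $U_{-1}\le T$ and $U_0=K$. Also $U_q\le F$, because Rule 2 does not apply.

Fix $1\le j\le q$, and split the rounds counted by $U_{j-1}$ according to their depth in $C_j$.

- Those of depth $0$ number $A_0(M_{j-1})$. A round of depth $\Lambda$ with residual above $M_{j-1}$ has $S>M_j$. By (3), $A_0(M_{j-1})\le(3U_j+\beta)/\eta_j$.
- Those of depth $d\ge1$ have residual above $M_{j-1}-m_j$. This is at least $M_{j-2}$, because the sizes are nonincreasing. By (3), there are at most $3\eta_jA_0(M_{j-2})+\beta\le3\eta_jU_{j-2}+\beta$ of them for each $d$.

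Since $\Lambda\le1/\eta_j$, adding these bounds gives
$$U_{j-1}\le3\Lambda\eta_jU_{j-2}+(3U_j+2\beta)/\eta_j. \tag{4}$$

Let $B_j=\beta\prod_{i=j+1}^q(10/\eta_i)$, so that $B_j\ge\beta$. We claim that
$$U_j\le6\Lambda\eta_{j+1}U_{j-1}+B_j\qquad\text{for }j=q,q-1,\dots,0. \tag{5}$$
For $j=q$ this holds because $F\le\beta$. Suppose that it holds for some $j\ge1$. Substituting it in (4), and using $\eta_{j+1}/\eta_j=1/(36\Lambda)$, gives
$$U_{j-1}\le3\Lambda\eta_jU_{j-2}+\tfrac12U_{j-1}+5B_j/\eta_j .$$
This rearranges to (5) for $j-1$.

By (1), the product in $B_0$ has at most $r-1$ factors. Each is at most $10(36\Lambda)^r/\eta=(T/\beta)^{1/r}$, and this number is at least $1$. So $B_0\le\beta^{1/r}T^{1-1/r}\le\eta T$. Now (5) with $j=0$ gives $U_0\le7\Lambda\eta T<K$, a contradiction. ∎

**Theorem 3.** *With messages and at most $F$ faults, the mechanism of Algorithms 1 and 2 is $(h,\varepsilon)$-fair. In every execution, the number of spoiled rounds is at most*
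$$n^2K=n^{O(r)}\,T^{1-1/r}\big(1+F+\ln(1/\varepsilon)\big)^{1/r}.$$

*Proof.* By Lemma 2, every epoch except the last removes an edge or a vertex. So there are at most $\binom n2+n+1\le n^2$ epochs, each with at most $K$ spoiled rounds.

Let $|H|\ge h$. An epoch has at most $4n^3$ tests. By Lemma 1, with probability at least $1-\varepsilon/2$ every blame under Rule 3 is just. Blames under Rule 1 are always just. We show that, on this event, $H$ remains a clique of active workers.

A just blame preserves the clique. The component containing it has at least $h$ workers, so it is not expelled for being small. Rule 2 can apply only if $q=k-1$, that is, if $|C_k|=h$. If $C_k$ met $H$, it would then equal $H$. Its members hold no lists and would never cheat, so $S>M_q$ could occur only in rounds with a fault. Hence Rule 2 expels only deviators. ∎

## IV. Limited Information (counts only)

In this section $F=0$. We carry the messages of Section III over the counts. Deviators can disrupt this channel, but with high probability only at the price of a just blame. All constants in this section may depend on $n$.

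Fix $2n$ distinct probabilities $p_{i,c}\in(0,1)$, for $i\in W$ and $c\in\{0,1\}$. Let $z_{i,c}=1-1/p_{i,c}$, which is the root of $1-p_{i,c}+p_{i,c}z$. A *slot* consists of $R$ rounds. If their counts are $S_1,\dots,S_R$, let
$$\nu(z)=\frac1R\sum_{\tau=1}^Rz^{S_\tau}.$$
The point $z_{i,c}$ is *marked* if $|\nu(z_{i,c})|\le\theta$, where $\theta$ is the constant of Lemma 4 below.

**Algorithm 3** (communication through counts).

*Posting a bit.* In a slot, each active worker $i$ sends a bit $c$, which is $0$ if it has nothing to post. It does so by cheating independently with probability $p_{i,c}$ in every round. If some active worker $i$ has no marked point, blame $(i,i)$. Otherwise, each worker's bit is read from its marked point.

*Sending a private bit from $u$ to $v\neq u$.* Make up to $R$ attempts of the following form.

1. Run a slot in which everybody sends $0$.
2. Worker $u$ posts two distinct rounds of that slot, chosen uniformly with fresh coins.
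3. Each of $u$ and $v$ posts whether it cheated in exactly one of these rounds.

The attempt succeeds if both say yes and both rounds had count $1$. For $u$, the key indicates whether it cheated in the first round. For $v$, it indicates whether it cheated in the second. After a success, $u$ posts its message bit XOR its key. If all attempts fail, blame $(u,v)$.

**Lemma 4.** *There is $\theta>0$ such that, if every active worker has a marked point, then each has exactly one, and at least $\theta R$ rounds of the slot have count $0$. If a compliant worker $i$ sends $c$, then $z_{i,c}$ is marked except with probability $e^{-\Omega(R)}$.*

*Proof.* With $a$ active workers, $\nu$ has degree at most $a$ and nonnegative coefficients that sum to $1$. Such polynomials form a compact set.

Suppose that the first claim fails along a sequence $\theta\to0$. Pass to a subsequence on which the active set and the marked points are constant and $\nu$ converges. Choose one marked point $z_{i,c(i)}$ for each active worker. The limit vanishes at these $a$ distinct points and equals $1$ at $z=1$. It is therefore
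$$\prod_i\big(1-p_{i,c(i)}+p_{i,c(i)}z\big).$$
This polynomial has no other root and is positive at $0$. So no other point is marked along the subsequence. Moreover $\nu(0)$, the fraction of rounds with count $0$, eventually exceeds $\theta$. This is a contradiction.

For the second claim, let $z=z_{i,c}$. Condition on the past and on the number $x$ of other cheaters in the current round. The mean of $z^S$ is then $z^x(1-p_{i,c}+p_{i,c}z)=0$. So $R\nu(z)$ is a sum of bounded martingale differences, and Azuma's inequality applies. ∎

**Lemma 5.** *Let $u$ and $v$ be compliant. The probability that their posts are read correctly and all $R$ attempts fail is $e^{-\Omega(R)}$. After a successful attempt with correctly read posts, they hold the same key. It is uniform given the adversary's view and all coins not used in the exchange.*

*Proof.* In a slot of Step 1, the quantities
$$\mathbf 1[u\text{ is the only cheater}]-\frac{p_{u,0}}{1-p_{u,0}}\,\mathbf 1[S=0]$$
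are bounded martingale differences, and likewise for $v$. By Lemma 4 and Azuma's inequality, the following holds except with probability $e^{-\Omega(R)}$. If the slot ends without a blame, each of $u$ and $v$ is the only cheater in $\Omega(R)$ of its rounds. The attempt then succeeds with probability $\Omega(1)$, whatever happened earlier. This proves the first claim.

In a successful attempt, $u$ and $v$ cheated in different rounds of the pair, so their keys agree. Exchange their choices in these two rounds. Each still cheats exactly once, so the probability of the execution is unchanged. All counts and posts are also unchanged, while the key is flipped. Hence the key is uniform. ∎

**Theorem 6.** *With counts only and no faults, there is an $(h,\varepsilon)$-fair mechanism under which every execution has $O_n\big(T^{1-1/r}\ln^4(T/\varepsilon)\big)$ spoiled rounds.*

*Proof.* Run Algorithms 1 and 2, carrying all messages by Algorithm 3 with $R=\lceil C\ln(T/\varepsilon)\rceil$ for a large constant $C$. Only the rounds in Step 3 of Algorithm 1 are numbered, tested, and counted toward $K$. A blame issued by Algorithm 3 ends the epoch.

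Every list is encoded as exactly $K$ numbers, padded with zeros. A compliant $w_1$ whose list is longer truncates it. Since $K\ge6\Lambda\eta T\ge\beta$, the probability that this ever happens is at most $n^32^{-\beta}\le\varepsilon/4$.

There are still at most $n^2$ epochs. Each transmits $O(K\log T)$ bits, and each bit takes $O(R^2\log R)$ rounds. Counting all these rounds as spoiled, and using $r\ge2$, gives the stated bound.

It remains to prove fairness. Call each of the following an *accident*:

- a compliant worker truncates its list;
- the point sent by a compliant worker is unmarked;
- two compliant workers run out of attempts.

There are at most $T$ slots and at most $T$ exchanges. By Lemmas 4 and 5, for large $C$ the probability of any accident is at most $\varepsilon/2$. Until the first accident, all blames of Algorithm 3 are just, and the messages of compliant workers are read correctly.

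Given an adversary for this mechanism, an adversary in the scenario with messages can run the slots internally, tossing the compliant workers' slot coins itself. It knows the bits of all posts and of all messages that involve a deviator. For each encrypted bit between two compliant workers it uses a uniform bit. By Lemma 5, the two executions can be coupled so that they agree until the first accident.

Lemma 1 holds conditionally on any past, so epochs that end early do not affect it. The proof of Theorem 3 therefore bounds the remaining probability of expelling a compliant worker by $\varepsilon/2$. ∎

We now turn to incentives. Divide the infinite horizon into blocks of lengths $2^l$, for $l\ge1$. At the start of block $l$, readmit all workers and run the mechanism of Theorem 6 with $\varepsilon=4^{-l}$. Let $g=\mathit{WB}-\mathit{WC}$.

**Theorem 7.** *With counts only and no faults, there is $\Phi(T)=O_n(T^{1-1/r}\ln^4T)$ such that the following hold over the first $T$ rounds, for every $T$.*

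1. *In every execution, at most $\Phi(T)$ rounds are spoiled, and no worker earns more than $gT+\mathit{WC}\cdot\Phi(T)$.*
2. *If at least $h$ workers comply, each of them earns at least $g(T-1)$ in expectation.*

*Under the limit of means, compliance is a Nash equilibrium. No coalition of at most $n-h$ workers can raise the payoff of a member or lower that of a compliant worker. For $h=1$, compliance is optimal against every behavior of the other workers.*

*Proof.* Summing Theorem 6 over the blocks that start by round $T$ gives $\Phi$. A worker earns more than $g$ in a round only by cheating, which spoils the round. This proves the first claim.

If at least $h$ workers comply, each of them loses at most $\sum_l2^l4^{-l}=1$ round to expulsion in expectation. It earns at least $g$ in every other round. This proves the second claim.

By the Borel–Cantelli lemma, such a worker is almost surely expelled only finitely often. Its average payoff therefore tends to $g$. By the first claim, no behavior gives any worker a larger limit. ∎

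## V. Lower Bound (arbitrary mechanisms)

We now allow any mechanism in the model, with any use of messages and private randomness. The attack produces essentially the same public history for several choices of $H$. These choices cover $W$, so the master cannot safely expel anybody.

**Lemma 8.** *There is a partition of $W$ into groups, and a family $\mathcal H$ of at most $2r$ sets covering $W$, such that every $H\in\mathcal H$ has at least $h$ members, lies inside one group, and has a complement that meets at least $r-1$ groups.*

*Proof.* If $r=\lfloor n/h\rfloor$, take $r$ groups of size at least $h$, and let $\mathcal H$ consist of the groups. Otherwise, take $r-1=\lfloor n/(h+1)\rfloor$ groups of size at least $h+1$. From each group form two sets, each omitting a different single member. The complement of such a set meets every group. ∎

**Theorem 9.** *Let $\varepsilon\le1/(32r)$ and $0\le F<T$. For every $(h,\varepsilon)$-fair mechanism, even with messages, there are a compliant set of at least $h$ workers and an adversary using at most $F$ faults such that, with probability at least $1/2$, the number of spoiled rounds is at least*
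$$J=\left\lfloor\frac{T^{1-1/r}(F+1)^{1/r}}{32r}\right\rfloor .$$

*Proof.* Assume $J\ge1$, and put $\alpha=((F+1)/T)^{1/r}\le1$. Let $W_1,\dots,W_k$ and $\mathcal H$ be given by Lemma 8.

*A reference process.* All workers run their programs, but private messages between different groups are replaced by empty ones. The *state* of a group is the tuple of its members' views. A *step* is a communication step or a round.

Before each step, given the public history $\pi$, let $\mu_j^\pi$ be the conditional law of the state of $W_j$. Redraw the states of all groups independently from these laws, and then execute the step. This defines the laws $\mu_j^\pi$ recursively.

Call a round *quiet* if, given $\pi$, each group has probability at most $\alpha$ of containing a worker that is told to cheat. This property depends only on $\pi$. Let $X$ be the number of workers told to cheat. In the first $J$ quiet rounds, announce the count $\min\{n,X+1\}$. In all other rounds, announce $X$. Stop at the first expulsion or after $T$ rounds.

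*Every $H\in\mathcal H$ is consistent with this process.* Let $H\subseteq W_j$ be the compliant set. The adversary runs the programs of the other groups, redrawing their states from the laws $\mu_l^\pi$ before every step. It runs the program of the deviator in $W_j$, if there is one, without redrawing. Deviators send only empty private messages across groups, and treat those received across groups as empty.

In each of the first $J$ quiet rounds, one deviator that is not told to cheat cheats anyway, without informing its program. If all deviators are told to cheat, call the round *saturated*. In a saturated round, the adversary instead uses a fault to raise the count by one, unless it is already $n$.

Suppose for the moment that faults are unlimited. We claim that the public history then has the same law as in the reference process, and that the state of $W_j$ given $\pi$ has law $\mu_j^\pi$. This follows by induction on the steps. Given $\pi$, in both processes the groups begin the step in independent states with laws $\mu_l^\pi$. The same rule then produces the next public event and the new state of $W_j$.

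Saturation requires each of $r-1$ fixed groups to contain a worker told to cheat. By independence, in a quiet round this has conditional probability at most $\alpha^{r-1}$. The expected number of saturated rounds is thus at most
$$J\alpha^{r-1}\le\frac{\alpha^rT}{32r}=\frac{F+1}{32r}.$$
By Markov's inequality, more than $F$ faults are needed with probability at most $1/(32r)$. Let the real adversary give up if this happens. Up to the stopping time, the real and reference public histories are then within $1/(32r)$ in total variation.

*The reference process has many spoiled rounds.* By fairness, for each $H\in\mathcal H$ it expels a member of $H$ with probability at most $1/(16r)$. Since $\mathcal H$ covers $W$ and has at most $2r$ sets, it expels somebody with probability at most $1/8$.

Let $D$ count its spoiled rounds and $Q$ its rounds that are not quiet. A round that is not quiet is spoiled with conditional probability greater than $\alpha$. Since $1-\alpha/2\le e^{-\alpha/2}$, the process $2^{-D}e^{\alpha Q/2}$ is a supermartingale.

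If nobody is expelled and $D<J$ at the end, then fewer than $J$ rounds were quiet, so $Q\ge T/2$. By Ville's inequality, this has probability at most
$$2^Je^{-\alpha T/4}\le e^{J-8rJ}<1/8 .$$
Hence $D\ge J$ with probability at least $3/4$ in the reference process. In the real execution, for any $H\in\mathcal H$, the probability is at least $3/4-1/(32r)\ge1/2$. ∎

Call a mechanism *public* if there are no messages and workers cheat independently, with probabilities that depend only on the public history. The mixed-strategy worker algorithm of [1] has this form.

**Theorem 10.** *For public mechanisms, Theorem 9 holds with $r$ replaced throughout by $n-h+1$.*

*Proof.* Let $t=n-h$, and take singletons as groups. There are no private states to redraw, so $H$ need not lie inside one group. Fix $t+1$ workers, and let $\mathcal H$ consist of the complements in $W$ of their $t$-element subsets. These $t+1$ sets have size $h$ and cover $W$, and the complement of each meets $t$ groups. The proof of Theorem 9 now applies with $t+1$ in place of $r$. ∎

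## VI. Conclusions

Anonymous counts suffice to keep the fraction of spoiled rounds vanishing while protecting compliant workers, even against a coalition of all workers but one. For fixed $n$ and fixed $\varepsilon\le1/(32r)$, Theorems 3 and 9 determine the cost with messages up to a constant factor. Without faults, Theorem 6 gives the same exponent from the counts alone. With messages, adversarially timed errors in a fraction $\varphi$ of the rounds lead to an optimal spoiled fraction of order $\varphi^{1/r}$.

Our constants are large. With messages they are polynomial in $n$ when a constant fraction of the workers complies, but for counts only we have not bounded their dependence on $n$. We have not treated faults in the counts-only scenario, nor exact equilibria under discounting. The exact exponent for public mechanisms with general $h$ also remains open.

## References

[1] A. Fernández Anta, C. Georgiou, M. A. Mosteiro, and D. Pareja, "Multi-round master-worker computing: a repeated game approach," arXiv:1508.05769, 2015.

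[2] N. Alon, B. Gunby, X. He, E. Shmaya, and E. Solan, "Identifying the deviator," arXiv:2203.03744, 2022.

[3] A. Capitaine, A. Scheid, E. Boursier, A. Durmus, and M. I. Jordan, "Test-then-punish: a statistical approach to repeated games," arXiv:2603.05619, 2026.

[4] P. Legros and S. A. Matthews, "Efficient and nearly-efficient partnerships," *Review of Economic Studies*, vol. 60, 1993.

[5] D. Fudenberg, D. Levine, and E. Maskin, "The folk theorem with imperfect public information," *Econometrica*, vol. 62, 1994.

[6] N. Sangwan, M. Bakshi, B. K. Dey, and V. M. Prabhakaran, "Byzantine multiple access channels, Part II: communication with adversary identification," arXiv:2309.11174, 2023.

[7] D. Chaum, "The dining cryptographers problem: unconditional sender and recipient untraceability," *Journal of Cryptology*, vol. 1, 1988.

[8] D. Rahman, "But who will monitor the monitor?" *American Economic Review*, vol. 102, 2012.

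[9] D. Boneh and J. Shaw, "Collusion-secure fingerprinting for digital data," *IEEE Transactions on Information Theory*, vol. 44, 1998.

[10] A. Rubinstein, "The electronic mail game: strategic behavior under 'almost common knowledge'," *American Economic Review*, vol. 79, 1989.

[11] Z. Beerliová-Trubíniová and M. Hirt, "Efficient multi-party computation with dispute control," in *Proc. TCC*, 2006.

[12] J. Wan, H. Xiao, E. Shi, and S. Devadas, "Expected constant round Byzantine broadcast under dishonest majority," in *Proc. TCC*, 2020.

[13] B. Alpern and F. B. Schneider, "Key exchange using 'keyless cryptography'," *Information Processing Letters*, vol. 16, 1983.

[14] Z. Liu, "On the limits of anonymity in equilibrium computation," arXiv:2610.16848, 2026.

[15] M. J. Fischer, N. A. Lynch, and M. Merritt, "Easy impossibility proofs for distributed consensus problems," *Distributed Computing*, vol. 1, 1986.

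[16] M. Mitzenmacher and E. Upfal, *Probability and Computing*. Cambridge University Press, 2005.
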